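# Quantized data as linear constraints

Claude

*Autonomous unpublished manuscript*

## A short proof of likelihood logconcavity

A quantized measurement reveals only the region in which a signal fell, so its likelihood is an integral that seldom has a closed form. Maximum likelihood estimation is nonetheless a convex problem whenever this integral is logconcave in the parameters. The column article [1] and the letter by del Aguila Pla, Boquet-Pujadas and Jaldén [2] establish this property for logconcave noise and convex quantization regions. The unknowns may be the location, the location and a scalar scale, or, if the regions are boxes, the location and a diagonal scale. Their proof uses four lemmas to identify the set of compatible noise values with a Minkowski sum, and then cites an inequality of Prékopa [3].

The closest earlier ideas come from the statistics of ordinal and grouped data, notably from Pratt [4] and Burridge [5]. A standard device is to multiply a logconcave density by the indicator of a convex set and integrate out the noise. It appears in [6, Sec. 3.5.2] for location parameters and in [7, Th. 8.2] for scalar thresholds. Recently, Sablica, Hornik and Rusch [8] have studied logconcavity for polyhedral events whose thresholds are linear in the parameters.

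Here, we obtain the full theorem of [1] by examining the faces of a quantization region instead of combining its points. If the normal of a face is an eigenvector of the scale matrix, clearing one denominator makes the corresponding constraint *linear* in location, scale and noise together. This single equivalence, (4) below, replaces the four lemmas. We also prove the form of Prékopa's theorem that we need, by the one-dimensional level-set argument of Brascamp and Lieb [9], so the proof assumes only basic facts about convex sets and integrals. Our contribution is the eigenvector reduction, not that classical argument.

Separately, we show that the eigenvector condition is necessary when the observation matrix is the identity, the region has nonempty interior, and the scales form a convex cone containing the identity. In that setting, this answers the question on general scale matrices left open in [1] and [2, Remark 10].

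## LIKELIHOOD LOGCONCAVITY

Following [1], we abbreviate $u_\alpha=\alpha u_1+(1-\alpha)u_0$. A function $F\ge 0$ on a convex set is logconcave if

$$F(u_\alpha)\ge F(u_1)^{\alpha}F(u_0)^{1-\alpha}\tag{1}$$

for all $u_0,u_1$ and all $\alpha\in(0,1)$. Indicators of convex sets satisfy (1), and products, minima and finite pointwise limits preserve it. The boundary of a convex set has Lebesgue measure zero. In particular, convex sets are Lebesgue measurable, and so are logconcave functions, whose superlevel sets are convex.

Before quantization, the signal is

$$y=\Psi^{-1}(Sx+w).\tag{2}$$

The observation matrix $S\in\mathbb R^{n\times m}$ is known, $x\in\mathbb R^m$ is the location, and the scale $\Psi$ is a symmetric positive-definite matrix. The noise $w\in\mathbb R^n$ has a logconcave probability density function (PDF) $f$. Its entries may be dependent, and $f$ need not be smooth or everywhere positive.

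## LOGCONCAVITY AFTER QUANTIZATION

A quantizer is a map $Q$ from $\mathbb R^n$ to a countable set $\mathcal Z$. It is *convex* if all its regions $Q^{-1}(z)$ are convex. If it consists of one monotonic analog-to-digital converter (ADC) per coordinate, its regions are products of intervals, which may be unbounded and may or may not contain their endpoints. The likelihood of an observation $z$ is $L(x,\Psi;z)=\mathrm P[Q(y)=z]$.

**Theorem 1** (Convex quantizers preserve logconcavity [1, Th. 1]). *Consider model (2) with a logconcave noise PDF, a convex quantizer $Q$, and any $z\in\mathcal Z$. Then,*

*a) $L(x,\Psi_0;z)$ is logconcave in $x$ for each fixed scale $\Psi_0$;*

*b) $L(x,\psi I;z)$ is jointly logconcave in $x$ and $\psi>0$;*

*c) if $Q$ consists of one ADC per coordinate, $L(x,\Lambda;z)$ is jointly logconcave in $x$ and the diagonal positive-definite matrix $\Lambda$.*

Let $K$ be the closure of $Q^{-1}(z)$. Because $y$ has a density and the boundary of the region has measure zero,

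$$L(x,\Psi;z)=\mathrm P\big[\Psi^{-1}(Sx+w)\in K\big].\tag{3}$$

We first show that a probability of this kind is logconcave whenever the event is convex in parameters and noise together.

**Theorem 2** (Prékopa [3]). *If $w\in\mathbb R^n$ has a logconcave PDF $f$ and $G\subseteq\mathbb R^d\times\mathbb R^n$ is convex, then $\theta\mapsto \mathrm P[(\theta,w)\in G]$ is logconcave.*

*Proof:* We claim that if $F(u,s)$ is bounded and logconcave, with $s$ scalar, and $J$ is a bounded interval, then the bounded function $M(u)=\int_J F(u,s)\,ds$ is logconcave.

To check (1), we may assume that $M(u_0),M(u_1)>0$. Set $h(i)=\sup_{s\in J}F(u_i,s)$ for $i\in\{0,1\}$, and $h(t)=h(1)^t h(0)^{1-t}$ in between. The function

$$g(t,s)=F(u_t,s)/h(t)$$

is logconcave on $[0,1]\times J$, and its supremum over $s$ is $1$ at both $t=0$ and $t=1$. Let $\ell(t,r)$ be the length of the section at $t$ of the planar convex set $\{g>r\}$. For $0<r<1$, both end sections are nonempty intervals, and the set contains the trapezoid they span. Hence,

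$$\ell(\alpha,r)\ge\alpha\,\ell(1,r)+(1-\alpha)\,\ell(0,r).$$

This also holds for $r\ge1$, where the right-hand side vanishes. Since $\int_0^\infty\ell(t,r)\,dr=M(u_t)/h(t)$, integration over $r$ and the arithmetic–geometric mean inequality give

$$\frac{M(u_\alpha)}{h(\alpha)}\ge\alpha\frac{M(u_1)}{h(1)}+(1-\alpha)\frac{M(u_0)}{h(0)}\ge\frac{M(u_1)^\alpha M(u_0)^{1-\alpha}}{h(\alpha)},$$

which proves the claim.

Applying the claim once per coordinate of $w$, with Tonelli's theorem, shows that

$$\theta\mapsto\int_{[-N,N]^n}\mathbf 1_G(\theta,w)\,\min\{f(w),N\}\,dw$$

is logconcave. As $N\to\infty$, these functions increase to $\mathrm P[(\theta,w)\in G]$. ∎

It remains to see that the event in (3) is jointly convex. Like every closed convex set, $K$ is the intersection of a family of half-spaces $\{y:a^{\mathsf T}y\le b\}$ with $\|a\|=1$. We call $K$ *aligned* with a set $\mathcal P$ of scale matrices if this family can be chosen so that each normal $a$ is an eigenvector of every $\Psi\in\mathcal P$.

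**Lemma 1** (Aligned faces give linear constraints). *If $\mathcal P$ is convex and $K$ is aligned with $\mathcal P$, then*

$$G=\{(x,\Psi,w):\Psi\in\mathcal P,\ \Psi^{-1}(Sx+w)\in K\}$$

*is convex.*

*Proof:* A unit eigenvector $a$ of $\Psi$ satisfies $a^{\mathsf T}\Psi^{-1}=a^{\mathsf T}/(a^{\mathsf T}\Psi a)$, with a positive denominator. Therefore,

$$a^{\mathsf T}\Psi^{-1}(Sx+w)\le b\quad\Longleftrightarrow\quad a^{\mathsf T}(Sx+w)\le b\,a^{\mathsf T}\Psi a.\tag{4}$$

The second inequality is linear in $(x,\Psi,w)$. Thus, $G$ is the intersection of $\mathbb R^m\times\mathcal P\times\mathbb R^n$ with half-spaces. ∎

*Proof of Theorem 1:* In b), every nonzero vector is an eigenvector of $\psi I$. In c), the normals of the box $K$ are signed coordinate vectors, which are eigenvectors of every diagonal matrix. In both cases, Lemma 1 and Theorem 2 with $\theta=(x,\Psi)$ show that (3) is logconcave. Finally, a) is b) at $\psi=1$ for the convex region $\Psi_0K$. ∎

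## GENERAL SCALE MATRICES

The proof of Theorem 1 is complete, and does not depend on this section. The authors of [1], [2] point out an obstacle to extending their method to arbitrary positive-definite scales, but leave open whether the conclusion extends. The next result shows that it does not, because alignment is necessary.

**Proposition 1** (Logconcavity forces alignment). *Let $S=I$, and let the closed convex region $K$ have nonempty interior. Let $\mathcal P$ be a convex set of scale matrices that contains $I$ and is closed under multiplication by positive scalars. For any given logconcave noise PDF, $L(x,\Psi;z)$ is logconcave on $\mathbb R^n\times\mathcal P$ if and only if $K$ is aligned with $\mathcal P$.*

*Proof:* Lemma 1 and Theorem 2 give sufficiency. For necessity, note that for fixed $y\in\mathbb R^n$ and $\Psi\in\mathcal P$, as $t\to\infty$,

$$L(t\Psi y,t\Psi;z)=\mathrm P\big[y+t^{-1}\Psi^{-1}w\in K\big]\longrightarrow\begin{cases}1,& y\in\operatorname{int}K,\\ 0,& y\notin K.\end{cases}\tag{5}$$

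A closed convex set with nonempty interior is the intersection of its tangent half-spaces, i.e., those that are the only supporting half-space at some boundary point [10, Th. 18.8]. Suppose that $K$ is not aligned. Then there are a tangent half-space at a point $p$, with outer normal $a$, and a matrix $\Psi\in\mathcal P$ such that $a$ and $\Psi a$ are linearly independent. Choose $v$ with $a^{\mathsf T}v<0<a^{\mathsf T}\Psi v$.

Any ray from $p$ in a direction $e$ with $a^{\mathsf T}e<0$ meets $\operatorname{int}K$. Otherwise, separating the ray from $\operatorname{int}K$ would give a second supporting half-space at $p$. By convexity, $p-\varepsilon\Psi v$ and $p+\varepsilon v$ are then interior points for some small $\varepsilon>0$. For small $\delta>0$, it follows that

$$q=p+\delta a\notin K,\qquad y_0=q-\varepsilon\Psi v\in\operatorname{int}K,\qquad y_1=q+\varepsilon v\in\operatorname{int}K.$$

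With $\Phi=(I+\Psi)/2$, the parameters $(ty_0,tI)$ and $(t\Psi y_1,t\Psi)$ have midpoint $(t\Phi q,t\Phi)$. By (5), the likelihood tends to $1$ at both endpoints and to $0$ at the midpoint. This violates (1) for large $t$. ∎

For $n\ge2$, the positive-definite matrices have no common eigenvector. With $S=I$, joint logconcavity over all of them therefore fails for every convex region with nonempty interior other than $\mathbb R^n$. Likewise, the common eigenvectors of the positive diagonal matrices lie on the coordinate axes. With $S=I$ and nonempty interior, the conclusion of Theorem 1c) thus holds only if $K$ is a box.

## A SIGNAL PROCESSING APPLICATION

Consider $k$ sensors, each with its own convex vector quantizer and its own unknown scale $\psi_j>0$. Then $K=K_1\times\dots\times K_k$ and $\Psi=\operatorname{diag}(\psi_1I,\dots,\psi_kI)$. The region is cut out by half-spaces whose normals are each supported on one sensor's block, so it is aligned with these scales. If the joint noise PDF is logconcave, Lemma 1 and Theorem 2 show that the likelihood is jointly logconcave in $(x,\psi_1,\dots,\psi_k)$, for any $S$ and even with noise correlated across sensors. Cases b) and c) of Theorem 1 are the extremes $k=1$ and $k=n$.
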